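# Finding Narrow Global Minima by a Diffusion Adapted to the Levi Form

Claude

*Autonomous unpublished manuscript*

***Abstract*—We construct an adapted diffusion whose time to find a global minimum is polylogarithmic in the inverse width of that minimum. The Hamiltonian $H$ is any smooth function on complex projective space of dimension $d$ whose Levi form (complex Hessian) is at least $-\Lambda$. The diffusion has no drift, and its coefficient is a bounded, explicit function of the Levi form at the current point. Suppose that $H$ is within $\varepsilon/2$ of its minimum on a ball of radius $r$, with $\varepsilon\le\Lambda$, and put $L=\log(1+d/r^2)$. Then the relaxation time is at most $6L$. From a uniform start, an $\varepsilon$-optimal point is reached in time $(4\Lambda L/\varepsilon)^d$, up to a factor polynomial in $d$ and $L$, whereas random search may need $r^{-2d}$ trials. A Metropolis chain achieves the same bound with a further factor polynomial in $d$ and in the third derivatives of $H/\Lambda$. For small $r$, every method based on local evaluations needs at least $\frac12(\Lambda L/3\varepsilon)^d-1$ of them in the worst case. Nondegenerate minima of real rational Hamiltonians are treated by passing to complex variables.**

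***Index Terms*—Adapted diffusion, global optimization, Monge–Ampère measure, simulated annealing, spectral gap.**

## I. Introduction

Stochastic relaxation is a standard tool for minimizing a nonconvex energy functional $H$. In its diffusion form [2], [3], one runs

$$dX(t)=-\nabla H(X(t))\,dt+\sqrt{\delta}\,dW(t),\tag{1}$$

whose stationary density is proportional to $e^{-2H/\delta}$, and lowers the temperature $\delta$. The method is at its worst when the global minimum is narrow. A well of radius $r$ in $n$ dimensions has volume of order $r^n$, so the Gibbs measure favors it only when $1/\delta$ is of order $n\log(1/r)$. At such temperatures, the time needed to leave a competing well is a power of $r^{-n}$.

Poliannikov, Zhizhina and Krim [1] proposed to meet this difficulty with a state-dependent diffusion coefficient $\omega$. In one dimension, they proved that the invariant measure of the discretized dynamics concentrates on the global minima. Their simulations indicate that $\omega=1/\max(|H'|,k)$ favors narrow minima. They gave no bound in terms of the width, and they left open both the multidimensional theory and the choice of $\omega$ for a general $H$.

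Coefficients built from curvature have since become common in sampling [4]. The coefficient that maximizes the spectral gap is studied in [5], [6], but computing it is a global problem involving the whole Gibbs measure. Scalar rules based on the value of $H$ remove the energy barriers when $\min H$ is known [7], [8]. They do not remove the cost of narrowness. For instance, the driftless rule of [7] follows Brownian paths, which for $n\ge3$ need a quadratic variation of order $r^{2-n}$ to hit a ball of radius $r$. Some structure is indispensable, because a narrow well can be hidden anywhere in an arbitrary smooth function.

In this paper, we show that a one-sided curvature condition is enough. Let the state consist of $d$ complex variables, so that $n=2d$, and let the Levi form of $H$ be at least $-\Lambda$. This asks only that the Laplacian of $H$ along each complex line be bounded below. It is weaker than a lower bound on the Hessian, and it allows arbitrarily narrow wells, curved valleys and exponentially many local minima.

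For this class, on complex projective space, we give a closed formula for $\omega$. It uses only $\Lambda$ and the Levi form at the current point. The resulting diffusion has no bottlenecks (Theorem 1), and every well of given depth receives a weight that depends on its width only through a logarithm (Theorem 2). The cost $r^{-2d}$ of finding the global well is thereby replaced by $(4\Lambda L/\varepsilon)^d$, where $L=\log(1+d/r^2)$ and $\varepsilon\le\Lambda$ is the accuracy. A Metropolis chain inherits this bound, up to a factor polynomial in $d$ and in the third derivatives (Theorem 3). For small $r$, the base $\Lambda L/\varepsilon$ is optimal up to a constant among all methods that use local evaluations (Theorem 4). We know of no earlier local rule with such a guarantee.

Both applications that motivated [1] have counterparts here. A smooth data term plus narrow logarithmic penalties in complex unknowns satisfies the curvature condition directly. Real rational functionals, such as the cost in IIR filter identification, are handled through their complexified critical equations.

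The tools are classical. Theorem 1 combines Moser's deformation argument [9] with the path method for spectral gaps [10], and the identity behind it underlies Aubin's energy functional [12]. Theorem 2 applies the comparison principle of Bedford and Taylor [11] and the Bernstein–Walsh growth estimate [12]. Theorem 4 uses the hiding argument of [14]. Uniform Sobolev inequalities for Kähler metrics were proved in [13] under an entropy bound on the volume density. Our inequality concerns an average of metrics, needs no such bound, and has a dimension-free constant.

Section II defines the dynamics and states its properties. Section III derives the speed of convergence and the lower bound. Section IV treats the two applications analytically, and Section V concludes. The theorems are proved in the Appendix.

## II. Theoretical Results

Let $\mathsf X=\mathbb{CP}^d$, with homogeneous coordinates $Z\in\mathbb C^{d+1}$, Fubini–Study form $\kappa=i\partial\bar\partial\log|Z|^2$ and normalized volume $m$. For $x=[Z]$ and $y=[Y]$, put

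$$\sigma(x,y)=1-\frac{|\langle Z,Y\rangle|^2}{|Z|^2|Y|^2}=\sin^2\operatorname{dist}(x,y).$$

By a ball of radius $r\in(0,1)$ we mean a set $\{y:\sigma(x,y)<r^2\}$. Its measure is $r^{2d}$.

For a smooth real function $f$, let $f''(x)$ be the Levi matrix $(\partial_j\partial_{\bar k}f)$, in holomorphic coordinates that are orthonormal for $\kappa$ at $x$. We use two standard facts [12], [15].

- A Kähler metric with matrix $G$ in such coordinates has volume $\det G\,dm$, and $f\mapsto\operatorname{tr}(G^{-1}f'')$ is one quarter of its Laplace–Beltrami operator.
- For $G=I$, this operator has spectral gap $d+1$.

The dynamics is built from a smooth potential $\varphi$ satisfying

$$\varphi''\ge-\tfrac12 I.\tag{2}$$

If $H''\ge-\Lambda I$ with $\Lambda>0$, one may take $\varphi=H/(2\Lambda)$. Write $\ell=\max\varphi-\min\varphi$. For $0\le s\le1$, define

$$G_s=I+s\varphi'',\qquad \rho=\int_0^1\det G_s\,ds,\qquad \omega=\frac1\rho\int_0^1(\det G_s)\,G_s^{-1}\,ds.\tag{3}$$

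The *adapted diffusion* is the Markov process with generator

$$\mathcal Lf=\operatorname{tr}(\omega f'').\tag{4}$$

It has no drift in any holomorphic chart. For $d=1$, the coefficient is $\omega=1/(1+\varphi''/2)$. Thus the noise is damped inside tight wells, as in [1], with curvature in place of slope. For $d>1$, the direction of the damping matters as well.

The matrix $G_s$ represents the Kähler form $\kappa_s=\kappa+s\,i\partial\bar\partial\varphi$. Let

$$dm_s=\det G_s\,dm,\qquad \Delta_sf=\operatorname{tr}(G_s^{-1}f''),$$

and let $\Gamma_s(u,v)$ be one quarter of the inner product of the gradients of $u$ and $v$ in the metric $\kappa_s$. We abbreviate $\Gamma_s(f)=\Gamma_s(f,f)$. Then

$$\int u\,\Delta_sv\,dm_s=-\int\Gamma_s(u,v)\,dm_s.\tag{5}$$

*Proposition 1:* Each $m_s$ is a probability measure. The adapted diffusion is reversible with respect to the probability measure $d\gamma=\rho\,dm$, with Dirichlet form

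$$\mathcal E(f)=\int_0^1\!\!\int\Gamma_s(f)\,dm_s\,ds.\tag{6}$$

Moreover,

$$\omega\le2I,\qquad m\le(d+1)\gamma,\qquad m_1\le(d+1)\gamma.\tag{7}$$

*Proof:* Differentiating the determinant gives

$$\partial_s\det G_s=(\Delta_s\varphi)\det G_s.\tag{8}$$

By (5) with $u=1$, the mass of $m_s$ does not depend on $s$. Integrating (5) over $s$ gives reversibility and (6). The matrix $\omega$ is a convex combination of the matrices $G_s^{-1}\le2I$. Finally, $G_s=(1-s)I+sG_1$, so $\det G_s$ is at least $(1-s)^d$ and at least $s^d\det G_1$. Integrate over $s$. ■

The bound $\omega\le2I$ shows that nothing below is gained by running the clock faster. If the ordinary Gibbs measure is to be invariant, as in [1], one may use the generator $\rho\,e^{2H/\delta}\mathcal L$. It follows the same paths with a different clock. Unless stated otherwise, times refer to (4).

*Theorem 1:* Under (2), every smooth $f$ satisfies

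$$\operatorname{Var}_\gamma f\le(1+\sqrt\ell)^2\,\mathcal E(f).\tag{9}$$

*Proof:* See the Appendix. ■

The constant in (9) does not involve the dimension, the number of wells or any upper bound on the derivatives of $\varphi$. The next result shows that $\gamma$ does not overlook a narrow well.

*Theorem 2:* Assume (2). Suppose that $\varphi\le c-b$ on a ball $B$ of radius $r$, where $b>0$. Let $U$ be the connected component of $\{\varphi<c\}$ that contains $B$, and let $L=\log(1+d/r^2)$. Then

$$\gamma(U)\ge\frac{1}{e(d+1)}\min\Big(1,\frac bL\Big)^d,\qquad \max\varphi\le c-b+L.\tag{10}$$

*Proof:* See the Appendix. ■

We now pass to discrete time. Let $M\ge1$ be a Lipschitz constant for each of the ordered eigenvalues of $\varphi''$. It is controlled by the third covariant derivatives of $\varphi$. Put $h=1/(4dM)$ and

$$k(x,y)=\frac{(d+1)(d+2)}{2h^{2d}}\Big(1-\frac{\sigma(x,y)}{h^2}\Big)_+^2.\tag{11}$$

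This is a symmetric probability kernel with respect to $m$. It is sampled by choosing a uniform direction and a Beta$(d,3)$ value of $\sigma/h^2$. The *adapted chain* proposes $y$ from $k(x,\cdot)$ and accepts it with probability $\min(1,\rho(y)/\rho(x))$. It is reversible with respect to $\gamma$. A step costs one evaluation of $\varphi''$ and $O(d^3)$ arithmetic operations.

*Theorem 3:* Under (2), the spectral gap of the adapted chain is at least

$$\frac{1}{5000\,d^4M^2(1+\sqrt\ell)^2}.\tag{12}$$

*Proof:* See the Appendix. ■

## III. Speed of Convergence to the Global Minimum

Let $\tau_U$ be the first time at which the process is in $U$.

*Proposition 2:* Start the adapted diffusion or the adapted chain from $m$, and let $\lambda$ be its spectral gap. For every open $U$ and every time $t$ (an integer for the chain),

$$\mathbb P(\tau_U>t)\le(d+1)\,e^{-\lambda\gamma(U)t}.\tag{13}$$

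*Proof:* If $f$ vanishes on $U$, the Cauchy–Schwarz inequality gives $\operatorname{Var}_\gamma f\ge\gamma(U)\int f^2d\gamma$. The semigroup killed on $U$ is symmetric and preserves positivity, so its norm on $L^2(\gamma)$ is at most $e^{-\lambda\gamma(U)t}$. This bounds the survival probability from $\gamma$. Now use $m\le(d+1)\gamma$. ■

*Corollary 1:* Let $H$ be smooth with $H''\ge-\Lambda I$, and let $0<\varepsilon\le\Lambda$. Suppose that $H\le\min H+\varepsilon/2$ on some ball of radius $r$. Put

$$\varphi=\frac H{2\Lambda},\qquad L=\log\Big(1+\frac d{r^2}\Big),\qquad N=\Big(\frac{4\Lambda L}{\varepsilon}\Big)^d.$$

The adapted diffusion has spectral gap at least $1/(6L)$. Started from $m$, it enters $\{H<\min H+\varepsilon\}$ by time $t$ with probability at least $1-(d+1)e^{-t/T}$, where

$$T=17(d+1)LN.\tag{14}$$

The same probability bound holds for the adapted chain, with $T$ replaced by $5000\,d^4M^2T$.

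*Proof:* Apply Theorem 2 with $c=(\min H+\varepsilon)/(2\Lambda)$ and $b=\varepsilon/(4\Lambda)$. Since $b\le1/4<\log2\le L$, we obtain

$$\gamma(U)\ge\frac1{e(d+1)N},\qquad \ell\le b+L.$$

Hence $(1+\sqrt\ell)^2\le2+2\ell\le6L$. The claims follow from Theorems 1 and 3 and Proposition 2. ■

An optimizer keeps the best point visited, so it needs neither $\min H$ nor $r$ to run the dynamics. If one wants the invariant measure itself to concentrate, as in [1], it suffices to introduce a temperature through the clock.

*Corollary 2:* In the setting of Corollary 1, let $w=1/(e(d+1)N)$ and $0<\eta<1$. Define $\delta$ by $e^{-2\varepsilon/\delta}=\eta w$, and let $A=\int e^{-2H/\delta}d\gamma$. The generator $Ae^{2H/\delta}\mathcal L$ is reversible with respect to $d\gamma_\delta=A^{-1}e^{-2H/\delta}d\gamma$, and the trace of its coefficient has $\gamma_\delta$-mean at most $2d$. Its spectral gap is at least $\eta w^2/(6L)$, and

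$$\gamma_\delta(H\ge\min H+2\varepsilon)\le\eta.$$

*Proof:* We may assume $\min H=0$. Then $A\ge we^{-2\varepsilon/\delta}=\eta w^2$, and $\gamma_\delta(H\ge2\varepsilon)\le e^{-4\varepsilon/\delta}/A\le\eta$. The Dirichlet form is still $\mathcal E$, and the mean trace is $\int\operatorname{tr}\omega\,d\gamma$. Since $\gamma_\delta\le\gamma/A$, we have $\operatorname{Var}_{\gamma_\delta}f\le A^{-1}\operatorname{Var}_\gamma f$. ■

For small $r$, the factor $N$ cannot be lowered by more than $2\cdot12^d$, whatever the method.

*Theorem 4:* There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le\Lambda$, and let $r$ be so small that $L\ge C\log(2d\Lambda/\varepsilon)$. Consider a randomized method that may request $H$ and all its derivatives at $q$ points of its choice. Suppose that, for every $H$ as in Corollary 1, it returns a point of $\{H<\min H+\varepsilon\}$ with probability at least $1/2$. Then

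$$q\ge\frac12\Big(\frac{\Lambda L}{3\varepsilon}\Big)^d-1.\tag{15}$$

This remains true if only Hamiltonians with $M\le e^{CL}$ are considered.

*Proof:* See the Appendix. ■

For the last class, Corollary 1 gives an upper bound $e^{O(L)}(4\Lambda L/\varepsilon)^d$, in the same range of $r$. The width thus costs a power of $1/r$ whose exponent does not grow with the dimension, times a power of $\log(1/r)$ that is unavoidable.

## IV. Examples

### A. Example 1: Narrow Penalties

Consider

$$H=H_0+\sum_iw_i\log\Big(r_i^2+\frac{|F_i(Z)|^2}{|Z|^{2D_i}}\Big).\tag{16}$$

Here $H_0$ is a smooth data term with $H_0''\ge-\Lambda_0I$, the weights $w_i$ are positive, and $F_i$ is a vector of homogeneous polynomials of degree $D_i$, scaled so that $|F_i(Z)|\le|Z|^{D_i}$. When $F_i$ is linear, the $i$th term attracts the solution to a subspace through a valley of width $r_i$.

The logarithm of a sum of squared moduli of holomorphic functions is plurisubharmonic. This applies to $\log(r_i^2|Z|^{2D_i}+|F_i|^2)$, so Corollary 1 holds with

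$$\Lambda=\Lambda_0+\sum_iw_iD_i.$$

This constant depends neither on the widths $r_i$ nor on the coefficients of $F_i$.

By Cauchy's estimates, $|F_i|/|Z|^{D_i}$ is $2D_i$-Lipschitz. Hence $H$ has Lipschitz constant at most $J=\max|\nabla H_0|+2\sum_iw_iD_i/r_i$, and one may take $r=\min(1/2,\varepsilon/(\pi J))$. The time (14) is therefore polylogarithmic in the numbers $1/r_i$.

### B. Example 2: Real Rational Hamiltonians

Let $H=P/Q$, where $P$ and $Q$ are real polynomials in $d$ variables. The Lorentzian well and the IIR cost studied in [1] are of this form. We cannot take $\varphi$ proportional to such an $H$, so we adapt the diffusion to its critical equations.

Homogenize the polynomials $Q\,\partial_jP-P\,\partial_jQ$ to a common degree $D$. Scale the resulting vector $F$ so that $R=|F(Z)|^2/|Z|^{2D}\le1$. Let $x^*$ be a minimizer with $Q(x^*)\ne0$ and invertible Hessian, and let $\zeta$ be the unit vector along $(1,x^*)$. Put $f(v)=F(\zeta+v)$ for $v\perp\zeta$. Then $f(0)=0$ and $f'(0)$ is invertible. Let $K\ge1$ be a bound on the condition number $\|f'(0)^{-1}\|$.

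*Corollary 3:* Let $0<\xi\le1/(8dD^2K)$, and set

$$\nu=\Big(\frac\xi{4K}\Big)^4,\qquad \varphi=\frac1{2D}\log(\nu+R).$$

Started from $m$, the adapted diffusion comes within distance $\xi$ of $[\zeta]$ by time $t$ with probability at least $1-(d+1)e^{-t/T}$, where

$$T=3e(d+1)(8D)^d\log(1/\nu).\tag{17}$$

*Proof:* Condition (2) holds as in Example 1. For $|v|\le1/D$ we have $|f(v)|\le(1+|v|^2)^{D/2}\le2$. The Schwarz lemma and Cauchy's estimates then give, for $|v|\le1/(2D)$,

$$|f(v)|\le2D|v|,\qquad |f(v)-f'(0)v|\le4D^2|v|^2.$$

On the sphere $|v|=\xi$, it follows that $|f|\ge\xi/(2K)$, and hence $R\ge\xi^2/(4eK^2)>\nu^{1/2}$. The component $U$ of $\{\nu+R<\nu^{1/2}\}$ containing $[\zeta]$ therefore lies within distance $\xi$ of $[\zeta]$.

Let $r^2=\nu^{3/4}/(16D^2)$. On the ball of radius $r$ about $[\zeta]$, we have $|v|^2\le2r^2$, and so $\nu+R\le\nu^{3/4}$. Theorem 2 applies with $b=\log(1/\nu)/(8D)$. Since $\nu^{-1/4}\ge32dD^2$, we have $L\le\log(1/\nu)$. Thus

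$$\gamma(U)\ge\frac{(8D)^{-d}}{e(d+1)}.$$

Finally, $\ell\le\log(1/\nu)$, so $(1+\sqrt\ell)^2\le3\log(1/\nu)$. Apply Theorem 1 and Proposition 2. ■

One monitors $H$ at the real part of the current point. The energy barriers of $H$ play no role in (17). For the first example of [1], with a Lorentzian well of width $r$, one has $D=5$ and $K=O(r^{-2})$, so the time is $O(\log(1/r))$ for $\xi$ a sufficiently high fixed power of $r$.

Corollary 3 is a statement about diffusions. When the coefficients of $P$ and $Q$ are given, elimination [16] and homotopy methods [17] also apply, and we claim no advantage over them. Corollary 1, by contrast, needs no algebraic structure.

## V. Conclusion

A diffusion can be adapted to its Hamiltonian so that narrowness costs only a power of a logarithm. For Hamiltonians whose Levi form is bounded below, the coefficient (3) achieves this in every dimension, using local information and bounded noise. The part of the cost that is exponential in the dimension is optimal, up to its base constant, when the well is narrow.

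Two questions remain open. The adapted chain uses a fixed step, and so pays the factor $M^2$. We do not know whether variable steps can reduce this factor to a power of $\log M$. Also, our argument relies on a complex structure, and it does not determine the optimal coefficient for an arbitrary real Hamiltonian.

## Appendix

### A. Proof of Theorem 1

Let $v_s$ be the smooth vector field defined by $v_su=-\Gamma_s(u,\varphi)$. Let $T_s$ be its flow, with $T_0$ the identity. By (8) and (5), every smooth $u$ satisfies

$$\frac d{ds}\int u\,dm_s=\int u\,\Delta_s\varphi\,dm_s=\int v_su\,dm_s.\tag{18}$$

Fix $t\in[0,1]$ and put $u_s=u\circ T_t\circ T_s^{-1}$. Then $\partial_su_s+v_su_s=0$, so $\int u_s\,dm_s$ is constant by (18). Comparing $s=0$ with $s=t$ shows that $T_t$ carries $m$ to $m_t$.

The potential decreases along the flow at the rate $\Gamma_s(\varphi)$. Hence, for every $x$,

$$\int_0^1\Gamma_s(\varphi)(T_sx)\,ds=\varphi(x)-\varphi(T_1x)\le\ell.\tag{19}$$

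For smooth $f$ we have $|v_sf|^2\le\Gamma_s(f)\Gamma_s(\varphi)$. By (19) and the Cauchy–Schwarz inequality,

$$|f(T_tx)-f(x)|^2\le\ell\int_0^1\Gamma_s(f)(T_sx)\,ds.$$

Integrate over $x$ with respect to $m$. Since $T_s$ carries $m$ to $m_s$, this gives

$$\int|f\circ T_t-f|^2\,dm\le\ell\,\mathcal E(f).\tag{20}$$

Each eigenvalue of $(\det G_s)G_s^{-1}$ is a product of $d-1$ eigenvalues of $G_s$, so it is at least $(1-s)^{d-1}$. Consequently $\mathcal E(f)\ge d^{-1}\int\Gamma_0(f)\,dm$. The spectral gap of $\Delta_0$ now yields

$$\operatorname{Var}_mf\le\frac1{d+1}\int\Gamma_0(f)\,dm\le\mathcal E(f).\tag{21}$$

Let $\bar f=\int f\,dm$. By (20), (21) and the triangle inequality,

$$\|f-\bar f\|_{L^2(m_t)}=\|f\circ T_t-\bar f\|_{L^2(m)}\le(\sqrt\ell+1)\sqrt{\mathcal E(f)}.$$

Square this and integrate over $t$. Since $\gamma=\int_0^1m_t\,dt$, we obtain (9). ■

### B. Proof of Theorem 2

By unitary invariance, we may center $B$ at $x_0=[1:0:\dots:0]$. Write $Z=(Z_0,Z')$ and $\sigma=|Z'|^2/|Z|^2$. Put

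$$p=\frac{r^2}d,\qquad \alpha=\min\Big(1,\frac bL\Big),\qquad \psi=c+\alpha\log\frac{p+\sigma}{p+1}.$$

Since $\log(1+1/p)=L$, we have $c-b<\psi\le c$ away from $x_0$. Therefore $\varphi<\psi$ on $B\setminus\{x_0\}$, while $\varphi=c\ge\psi$ on $\partial U$.

The Kähler form associated with $\psi$ is

$$\kappa_\psi=\kappa+i\partial\bar\partial\psi=(1-\alpha)\kappa+\alpha\kappa',\qquad \kappa'=i\partial\bar\partial\log\big(p|Z_0|^2+(1+p)|Z'|^2\big).$$

The form $\kappa'$ is the pullback of $\kappa$ by the map $(Z_0,Z')\mapsto(\sqrt p\,Z_0,\sqrt{1+p}\,Z')$. This map sends $B$ onto a ball of squared radius

$$\frac{(1+p)r^2}{p+r^2}\ge\frac d{d+1}.$$

The normalized $\kappa'$-volume of $B$ is thus at least $(1+1/d)^{-d}\ge1/e$. Since $\kappa_\psi\ge\alpha\kappa'$, the normalized $\kappa_\psi$-volume of $B$ is at least $\alpha^d/e$.

We now compare the two volumes. Let $\eta>0$ be such that $-\eta$ is a regular value of $\varphi-\psi$, and put

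$$V_\eta=U\cap\{\varphi-\psi<-\eta\}.$$

The closure of $V_\eta$ lies in $U$. Its boundary is smooth, possibly empty, and the outward derivative of $\varphi-\psi$ there is positive.

Consider the Kähler forms $(1-s)\kappa_\psi+s\kappa_1$. As in (8), the $s$-derivative of the volume of $V_\eta$ is the integral over $V_\eta$ of the corresponding Laplacian of $\varphi-\psi$. By the divergence theorem, it is nonnegative. Hence $m_1(V_\eta)$ is at least the normalized $\kappa_\psi$-volume of $V_\eta$.

By Sard's theorem, we may let $\eta\downarrow0$ through such values. The sets $V_\eta$ increase to a subset of $U$ containing $B\setminus\{x_0\}$, so $m_1(U)\ge\alpha^d/e$. The first inequality in (10) follows from (7).

For the second, take a projective line through $x_0$. On this line, away from $x_0$, one has $i\partial\bar\partial\log\sigma=-\kappa$. Thus $\varphi-\log\sigma$ is subharmonic there, since $\kappa_1>0$. The part of the line outside $B$ is a closed disc, and the maximum principle on this disc gives

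$$\varphi-\log\sigma\le c-b-\log r^2.$$

Every point lies on such a line, $\sigma\le1$, and $\log(1/r^2)\le L$. This proves the second inequality. ■

### C. Proof of Theorem 3

The eigenvalues of $G_s$ are at least $1/2$. Hence each $\log\det G_s$, and therefore $\log\rho$, is $2dM$-Lipschitz. If $\sigma(x,y)\le h^2$, then $\operatorname{dist}(x,y)\le\pi h/2$, so $\rho(x)\le e\rho(y)$.

Let $\mathcal E_h$ be the Dirichlet form of the chain. For $f\in L^2(\gamma)$, put

$$S(x)=\int(f(y)-f(x))^2k(x,y)\,dm(y).$$

Then

$$\int S\,d\gamma\le e\iint(f(y)-f(x))^2k(x,y)\min(\rho(x),\rho(y))\,dm\,dm=2e\,\mathcal E_h(f).\tag{22}$$

Define $g(x)=\int f(y)k(x,y)\,dm(y)$. This is a $C^1$ function, and $|f-g|^2\le S$ by Jensen's inequality. Since $\int k(x,y)\,dm(y)=1$ for every $x$,

$$\nabla g(x)=\int(f(y)-f(x))\,\nabla_xk(x,y)\,dm(y).$$

We have $\Gamma_0(\sigma)=\sigma(1-\sigma)\le h^2$ on the support of $k(x,\cdot)$, which has measure $h^{2d}$. By (11), with derivatives taken in $x$,

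$$\int_{\{k>0\}}\frac{\Gamma_0(k)}k\,dm(y)\le\frac{2(d+1)(d+2)}{h^2}\le\frac{12d^2}{h^2}.$$

The Cauchy–Schwarz inequality gives $\Gamma_0(g)\le12d^2h^{-2}S$. Since $\omega\le2I$, it follows that $\mathcal E(g)\le24d^2h^{-2}\int S\,d\gamma$. Theorem 1 extends to $C^1$ functions by approximation, and so

$$\operatorname{Var}_\gamma f\le2\|f-g\|_{L^2(\gamma)}^2+2\operatorname{Var}_\gamma g\le50(1+\sqrt\ell)^2\frac{d^2}{h^2}\int S\,d\gamma.$$

Insert (22) and $h=1/(4dM)$. Since $1600e<5000$, we obtain (12). ■

### D. Proof of Theorem 4

By scaling, assume $\Lambda=1$. Let $D=\lfloor L/(2\varepsilon)\rfloor$. If $C$ is large, then $D\ge L/(3\varepsilon)\ge6/\varepsilon$. In the chart $Z=(1,z)$, put

$$S(z)=\sum_{j=1}^d|z_j^D-1|^2.$$

The set $\{S<1/4\}$ has $D^d$ components $W_i$. Each contains one zero of $S$, which we call its center.

Fix a smooth, convex, nondecreasing function $g\ge\max(t,0)$ with $g(t)=0$ for $t\le-1$ and $g(t)=t$ for $t\ge1$. Write $g_A(t)=g(t+A)-A$, and define

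$$H_0=\frac1Dg_3(\log S)-\log(1+|z|^2).$$

Let $H_i$ be obtained by replacing $g_3$ with $g_A$ on $W_i$, where $A=4+D\varepsilon$.

Both $g_3$ and $g_A$ equal $t$ for $t\ge-2$, so $H_i$ has the same germ as $H_0$ at every point outside $W_i$. Near $Z_0=0$, all these functions equal

$$\frac1D\log\sum_j|Z_j^D-Z_0^D|^2-\log|Z|^2.$$

They are therefore smooth on $\mathsf X$. Since $\log S$ is plurisubharmonic and $g$ is convex and nondecreasing, their Levi forms are at least $-I$.

*Location of the minimum.* For every $j$,

$$\max(1,|z_j|)^D\le1+\sqrt S\le(1+e^{3/2})\max(S,e^{-3})^{1/2}.$$

Hence $H_0\ge-\log(d+1)-4/D$ everywhere. At the center of $W_i$, we have $H_i=-\log(d+1)-4/D-\varepsilon$. It follows that

$$\{H_i<\min H_i+\varepsilon\}\subset W_i.\tag{23}$$

*Width of the minimum.* On $W_i$ we have $1/2<|z_j|^D<3/2$, so

$$-\frac2D\le\log\frac{1+|z|^2}{d+1}\le\frac1D.$$

Also $g_A\ge-A$, with equality at $\log S$ when $S\le e^{-A-1}$. At such points of $W_i$, therefore,

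$$H_i\le\min H_i+3/D\le\min H_i+\varepsilon/2.$$

Let $\zeta$ be the center of $W_i$. A point of the ball of radius $r$ about it has homogeneous coordinates $(1,\zeta)+v$ with $|v|\le2\sqrt d\,r$. For $dDr$ small, this gives $|z_j-\zeta_j|\le6\sqrt d\,r$, and so $S\le144d^2D^2r^2$.

Now $r^2\le2de^{-L}$, $D\le L/\varepsilon$ and $A\le4+L/2$. If $L\ge C\log(2d/\varepsilon)$ with $C$ large, then $dDr$ is indeed small and $144d^2D^2r^2\le e^{-A-1}$. Thus every $H_i$ satisfies the hypotheses of Corollary 1.

*Third derivatives.* Represent a point by $Z$ with $\max_j|Z_j|=1$. The derivatives of order at most three of $\sum_j|Z_j^D-Z_0^D|^2$ are then bounded by a polynomial in $d$ and $D$. If $|Z_0|^D<1/2$, this sum is at least $1/4$ and $H_i$ is given by the homogeneous formula above. If $|Z_0|^D\ge1/2$, the sum is at least $e^{-A-1}/4$ wherever the term containing $g$ is not locally constant. The chain rule bounds the third derivatives of $H_i$ by $e^{3A}$ times a polynomial in $d$ and $D$. Hence $M\le e^{CL}$ for large $C$.

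*Counting evaluations.* Choose $i$ uniformly at random, and fix the random choices of the method. Its run on $H_i$ agrees with its run on $H_0$ until it requests a point of $W_i$. On $H_0$, its $q$ requests and its output meet at most $q+1$ of the sets $W_i$. By (23), its probability of success is at most $(q+1)/D^d$. This must be at least $1/2$, which proves (15). ■
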